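# Standard bi-quadratic optimization problems and polynomial reformulations without spurious local solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** The Standard Bi-Quadratic Optimization Problem (StBQP) asks for the minimum of a bi-quadratic form on a product of two simplices. Its bi-quartic reformulation retains every local solution, including the non-global ones. We show that these can be removed at polynomial cost. Every StBQP, and more generally every problem of minimizing a polynomial of fixed degree over a product of simplices, can be converted into the unconstrained minimization of a coercive quartic whose local minimizers are all global. These minimizers yield exactly the global solutions of the given problem. The quartic can in turn be replaced by an StBQP with the same properties. For Standard Quadratic Optimization Problems (StQPs) with rational data, a second construction stays within the quadratic class and yields one global solution. Hence, in both classes, finding a local solution is as hard as finding a global one, and for StQPs this task is complete for $\mathrm{FP}^{\mathrm{NP}}$. The reformulations have degenerate saddle points and do not provide an efficient algorithm.

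**Keywords** Polynomial optimization · Standard simplex · Spurious local solutions · Exact penalty function · Computational complexity

## 1 Introduction

Let $\Delta_n=\{\mathbf x\in\mathbb R^n_+:\mathbf e^\top\mathbf x=1\}$ be the standard simplex. The *Standard Bi-Quadratic Optimization Problem (StBQP)* is

$$\min\Big\{p(\mathbf x,\mathbf y):=\sum_{i,k=1}^n\sum_{j,l=1}^m a_{ijkl}x_iy_jx_ky_l:\ (\mathbf x,\mathbf y)\in\Delta_n\times\Delta_m\Big\}.\tag{1.1}$$

For $m=1$ it becomes the *Standard Quadratic Optimization Problem (StQP)*

$$\min\{\mathbf x^\top Q\mathbf x:\ \mathbf x\in\Delta_n\}.\tag{1.2}$$

Both are special cases of

$$\min\{f(\mathbf x):\ \mathbf x\in X:=\Delta_{n_1}\times\dots\times\Delta_{n_k}\subset\mathbb R^N\},\tag{1.3}$$

where $f$ is a polynomial of degree at most $d$. We regard $d\ge1$ as fixed, while $k$ and $N$ may grow. Thus (1.3) also covers box constraints. A local minimizer, strict or not, is called *spurious* if it is not global.

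Bomze, Ling, Qi and Zhang [6], extending work of Bomze and Palagi [7] on (1.2), replaced the variables of (1.1) by squares and removed the remaining constraints with an exact polynomial penalty. Their substitution preserves local solutions in both directions, so their method has to finish with a global search. This leaves the question whether a polynomial reformulation of polynomial size can keep the global solutions and lose all the others.

We prove that it can. For (1.3) we construct a coercive quartic polynomial, and also an StBQP, without spurious local minimizers. An explicit map sends their local minimizers onto the global solutions of (1.3) (Theorem 5.3). No regularity assumption and no estimate of the gap between local and global values is needed. For (1.2) with rational data we construct an StQP without spurious local solutions, each of whose local solutions yields a global solution of (1.2) (Theorem 6.1).

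Some earlier ways of eliminating spurious solutions should be distinguished from ours. The copositive reformulation of (1.2) in [5] is convex, but its feasible cone is itself intractable. The auxiliary variables of Kawaguchi and Kaelbling [13] enter through an exponential, and bad minimizers may escape to infinity. Closest to Sect. 4 is a principle of Bach, Mairal and Ponce [2] and Haeffele and Vidal [12]: for suitable sums of homogeneous components, a local minimizer is global *provided that one component vanishes*. The new ingredient is a term that forces a component to vanish and leaves this test intact.

Pardalos and Vavasis [16] asked for the complexity of finding a local minimizer of a quadratic function on a polytope. Ahmadi and Zhang [1] proved NP-hardness, and [8] shows that it persists on a box with two negative eigenvalues. Finding just a KKT point of an StQP is CLS-complete [11]. Our results determine the complexity of the Pardalos–Vavasis problem exactly: it is complete for $\mathrm{FP}^{\mathrm{NP}}$, the class of functions computable in polynomial time with an NP oracle.

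Section 2 explains the obstacle to be overcome. Section 3 transfers (1.3) to a sphere, and Sect. 4 removes the spurious solutions. In Sect. 5 we lower the degree to four and return to the StBQP. Section 6 treats the StQP, and Sect. 7 discusses algorithmic consequences and limits.

As for notation, $\mathbf o$ and $\mathbf e$ are the vectors of zeroes and ones, and $\mathbf e_i$ is a unit coordinate vector. We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, and $t_+=\max\{t,0\}$.

## 2 Motivation: why copies alone do not suffice

On $\Delta_2\times\Delta_2$, the form

$$p(\mathbf x,\mathbf y)=-\tfrac14(x_1^2+2x_2^2)(y_1^2+2y_2^2)$$

has four strict local minimizers, namely the vertices. Three of them are spurious. No information near one of these three reveals that a better vertex exists.

Homogeneity offers a remedy. Let $\varphi$ be a form of even degree $D$, to be minimized over the unit sphere. Take several copies $\boldsymbol\zeta_i$ of its argument and consider

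$$\sum_i\varphi(\boldsymbol\zeta_i)+\tfrac12\Big(\sum_i\|\boldsymbol\zeta_i\|^D\Big)^2.\tag{2.4}$$

A copy equal to $\mathbf o$ can be moved in every direction. It therefore compares the other copies with all points of the sphere at once.

However, no copy needs to vanish. Suppose that $\boldsymbol\theta$ is a spurious local minimizer on the sphere, with value $a<0$. Put all copies on the open ray through $\boldsymbol\theta$, in such a way that $\Lambda=\sum_i\|\boldsymbol\zeta_i\|^D=-a$. Near this point, (2.4) is at least $a\Lambda+\Lambda^2/2\ge-a^2/2$. So the point is a spurious local minimizer of (2.4), however many copies are used.

We need a term that expels one copy, but whose cost for bringing that copy back is of order higher than $D$.

## 3 Formulation on a sphere

For $\boldsymbol\zeta\in\mathbb R^N\setminus\{\mathbf o\}$ put

$$T(\boldsymbol\zeta)=k\,\frac{\boldsymbol\zeta\circ\boldsymbol\zeta}{\|\boldsymbol\zeta\|^2}.$$

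We say that a form $\varphi$ of even degree *represents* (1.3) if two conditions hold. First, its minimum $\varphi^*$ on the unit sphere lies in $[-1,-\frac13]$. Second, $T$ maps its global minimizers on that sphere onto the global solutions of (1.3).

For the StBQP we use the bi-quartic function of [6]. Adding a common constant to the $a_{ijkl}$ and scaling them by a positive number does not change the solutions. So we may assume $-1\le a_{ijkl}\le-\frac13$.

**Lemma 3.1** *The form $\varphi(\mathbf z,\mathbf w)=16\,p(\mathbf z\circ\mathbf z,\mathbf w\circ\mathbf w)$, of degree eight, represents (1.1). Moreover, $\varphi^*$ is the optimal value of (1.1).*

*Proof* We have $\varphi=16\|\mathbf z\|^4\|\mathbf w\|^4p(\mathbf x,\mathbf y)$, where $(\mathbf x,\mathbf y)$ is any feasible point with $\mathbf z\circ\mathbf z=\|\mathbf z\|^2\mathbf x$ and $\mathbf w\circ\mathbf w=\|\mathbf w\|^2\mathbf y$. Here $p(\mathbf x,\mathbf y)\in[-1,-\frac13]$. On the unit sphere, $16\|\mathbf z\|^4\|\mathbf w\|^4\le1$, with equality exactly when $\|\mathbf z\|^2=\|\mathbf w\|^2=\frac12$. In that case $(\mathbf x,\mathbf y)=T(\mathbf z,\mathbf w)$. □

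**Lemma 3.2** *For fixed $d$, a form of degree $4d$ representing (1.3) can be constructed with a number of arithmetic operations polynomial in $N$.*

*Proof* Let $Y=\{\mathbf x\in\mathbb R^N_+:\mathbf e^\top\mathbf x=k\}\supseteq X$. For $\mathbf x\in Y$, let $\sigma_i$ be the sum of its $i$th block $\mathbf x^i$, and choose $\hat{\mathbf x}\in X$ with $\mathbf x^i=\sigma_i\hat{\mathbf x}^i$ for all $i$. Let $\pi(\mathbf x)$ have the blocks $(2-\sigma_i)\mathbf x^i$. Then

$$\|\pi(\mathbf x)-\hat{\mathbf x}\|_1=\sum_i(\sigma_i-1)^2,$$

and both points lie in $[-k^2,k^2]^N$. From the coefficients of $f$, compute a bound $b$ on the absolute values of its partial derivatives on this box. The polynomial

$$f_1(\mathbf x)=f(\pi(\mathbf x))+(b+1)\sum_i(\sigma_i-1)^2$$

equals $f$ on $X$, and it is at least $f(\hat{\mathbf x})+\sum_i(\sigma_i-1)^2$ on $Y$. Its global minimizers on $Y$ are therefore the global solutions of (1.3).

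Substitute $\mathbf x=k\,\boldsymbol\zeta\circ\boldsymbol\zeta$ and homogenize with powers of $\|\boldsymbol\zeta\|^2$. This gives a form $\varphi_1$ of degree $4d$. Let $\gamma$ be one plus the sum of the absolute values of its coefficients. Then $\varphi=(\varphi_1-2\gamma\|\boldsymbol\zeta\|^{4d})/(3\gamma)$ represents (1.3). □

## 4 A formulation with three copies

Let $\varphi$ be a form of even degree $D\ge2$ on $\mathbb R^N$, with minimum $\varphi^*<0$ on the unit sphere. For $Z=(\boldsymbol\zeta_1,\boldsymbol\zeta_2,\boldsymbol\zeta_3)\in\mathbb R^{3N}$ define $\Lambda(Z)=\sum_{i=1}^3\|\boldsymbol\zeta_i\|^D$ and

$$\Phi(Z)=\sum_{i=1}^3\varphi(\boldsymbol\zeta_i)+\tfrac12\Lambda(Z)^2+\big(\|\boldsymbol\zeta_1\|\,\|\boldsymbol\zeta_2\|\,\|\boldsymbol\zeta_3\|\big)^{D+2}.\tag{4.5}$$

Since $D$ is even, $\Phi$ is a polynomial.

**Theorem 4.1** *The polynomial $\Phi$ is coercive, and its minimum is $-(\varphi^*)^2/2$. The following statements are equivalent:*

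(a) *$Z$ is a local minimizer of $\Phi$;*

(b) *$Z$ is a global minimizer of $\Phi$;*

(c) *some $\boldsymbol\zeta_i$ vanishes, $\Lambda(Z)=-\varphi^*$, and for every nonzero $\boldsymbol\zeta_i$ the point $\boldsymbol\zeta_i/\|\boldsymbol\zeta_i\|$ is a global minimizer of $\varphi$ on the unit sphere.*

*Proof* We have

$$\Phi\ge\varphi^*\Lambda+\tfrac12\Lambda^2\ge-\tfrac12(\varphi^*)^2,$$

with equality throughout exactly at the points described in (c). Such points exist. This proves coercivity, the formula for the minimum, and (c) ⇔ (b) ⇒ (a).

(a) ⇒ (c). Write $\boldsymbol\zeta_i=\lambda_i^{1/D}\boldsymbol\theta_i$ with $\lambda_i\ge0$ and $\|\boldsymbol\theta_i\|=1$, and put $a_i=\varphi(\boldsymbol\theta_i)$. With the directions held fixed, $\Phi$ becomes

$$\psi(\boldsymbol\lambda)=\sum_ia_i\lambda_i+\tfrac12\Big(\sum_i\lambda_i\Big)^2+(\lambda_1\lambda_2\lambda_3)^{1+2/D},$$

and $\boldsymbol\lambda$ is a local minimizer of $\psi$ on $\mathbb R^3_+$.

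Suppose first that all $\lambda_i$ are positive. The two equations

$$\sum_iv_i=0,\qquad\sum_iv_i/\lambda_i=0$$

in three unknowns have a solution $\mathbf v\ne\mathbf o$. Along $\boldsymbol\lambda+t\mathbf v$, the first two terms of $\psi$ are affine in $t$, while

$$\prod_i(\lambda_i+tv_i)=\lambda_1\lambda_2\lambda_3\Big(1-\frac{t^2}{2}\sum_i\frac{v_i^2}{\lambda_i^2}+O(t^3)\Big).$$

So the second derivative of $\psi$ along this line is negative at $t=0$, which is a contradiction. Hence some copy vanishes, say $\boldsymbol\zeta_3=\mathbf o$.

For every unit vector $\boldsymbol\theta$ we now have

$$\Phi(\boldsymbol\zeta_1,\boldsymbol\zeta_2,t\boldsymbol\theta)-\Phi(Z)=t^D\big(\varphi(\boldsymbol\theta)+\Lambda(Z)\big)+O(t^{D+2}).$$

Local minimality gives $\varphi^*+\Lambda(Z)\ge0$. In particular, some copy is nonzero. For each nonzero copy, $\partial\psi/\partial\lambda_i=a_i+\Lambda(Z)=0$, because the product term vanishes identically while $\lambda_3=0$. Therefore

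$$\varphi^*\le a_i=-\Lambda(Z)\le\varphi^*,$$

and (c) follows. □

Lemma 3.1 now gives a closed formula for the StBQP.

**Corollary 4.1** *Assume $-1\le a_{ijkl}\le-\frac13$, and put $\varrho_i=\|\mathbf z_i\|^2+\|\mathbf w_i\|^2$. The polynomial*

$$16\sum_{i=1}^3p(\mathbf z_i\circ\mathbf z_i,\mathbf w_i\circ\mathbf w_i)+\tfrac12(\varrho_1^4+\varrho_2^4+\varrho_3^4)^2+(\varrho_1\varrho_2\varrho_3)^5$$

*in $3(n+m)$ variables has no spurious local minimizer. At each of its local minimizers some $\varrho_i$ is positive, and for every such $i$ the point $\frac2{\varrho_i}(\mathbf z_i\circ\mathbf z_i,\mathbf w_i\circ\mathbf w_i)$ is a global solution of (1.1). Every global solution arises in this way.*

We record one more property of $\Phi$. If $\varphi^*\ge-1$, then Euler's identity gives $Z^\top\nabla\Phi(Z)\ge D\Lambda(\Lambda-1)$. Also, $\|Z\|^2\ge3$ implies $\Lambda\ge3$. Thus

$$Z^\top\nabla\Phi(Z)>0\quad\text{whenever }\|Z\|^2\ge3.\tag{4.6}$$

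## 5 Reformulations of degree four

### 5.1 An exact quartic penalty function

We now lower the degree without creating or destroying any local minimizer. A plain quadratic penalty on auxiliary variables would displace the minimizers. We therefore use a first-order correction, in the spirit of the exact penalty functions of Fletcher [10] and of Di Pillo and Grippo [9]. The multipliers are computed by additional variables, as in reverse differentiation [3].

Let

$$F(Z)=\sum_{\nu=1}^K\gamma_\nu t_\nu(Z),$$

where each $t_\nu$ is a product of at least one and at most $J$ quadratic forms $q$ with $|q(Z)|\le\|Z\|^2$. Assume that $F$ satisfies (4.6). If $\varphi^*\ge-1$, then $\Phi$ is of this type, with $J=3(D+2)/2$.

Consider one product $t=q_1\cdots q_j$. Introduce variables $a_l,b_l,h_l$ for $l=1,\dots,j$, and put $b_0=h_{j+1}=1$. Their *residuals* are

$$a_l-q_l(Z),\qquad b_l-b_{l-1}a_l,\qquad h_l-a_lh_{l+1}.$$

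When all residuals vanish, $b_l=q_1\cdots q_l$ and $h_l=q_l\cdots q_j$. The polynomial

$$\tilde t=b_j-\sum_{l=1}^jh_{l+1}(b_l-b_{l-1}q_l)$$

has degree at most four, and a telescoping sum gives

$$\tilde t-t=\sum_{l=1}^j(b_l-b_{l-1}q_l)(q_{l+1}\cdots q_j-h_{l+1}).\tag{5.7}$$

Do this for every product, with separate variables. Let $W$ consist of $Z$ and all the new variables, and let $\mathbf c(W)$ be the vector of all residuals. The residual equations are triangular, so $(Z,\mathbf c)$ is a global polynomial coordinate system. Denote by $W(Z)$ the point with $\mathbf c=\mathbf o$, and put

$$\tilde F=\sum_\nu\gamma_\nu\tilde t_\nu,\qquad G=\tilde F-F,\qquad\Gamma=\sum_\nu|\gamma_\nu|,\qquad\rho=4+3JK\,25^J.$$

We use two vector fields. The first is $\mathsf C=\sum_ic_i\,\partial/\partial c_i$, taken in the coordinates $(Z,\mathbf c)$. The second is the weighted Euler field $\mathsf E=\sum_i\omega_iW_i\,\partial/\partial W_i$. The weights $\omega_i$ are $1$ for the entries of $Z$, and $2$, $2l$, $2(j-l+1)$ for $a_l$, $b_l$, $h_l$, respectively. Each residual is weighted homogeneous of weight at least two. Hence

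$$\mathsf E\|\mathbf c\|^2\ge4\|\mathbf c\|^2,\qquad\mathsf E\|W\|^2\ge2\|W\|^2,\qquad\mathsf EF=Z^\top\nabla F(Z).\tag{5.8}$$

**Lemma 5.1** *There is a positive integer $C_J$, depending only on $J$, such that the following hold with $B=C_J(1+\Gamma)\rho^J$.*

(a) *If $\|W\|^2\le2\rho$, then $|G|$, $|\mathsf EG|$ and $|\mathsf CG|$ are at most $B\|\mathbf c\|^2$.*

(b) *If $\|W\|\ge1$, then $\mathsf E\tilde F$ and the quartic part of $\tilde F$ are at most $B\|W\|^4$ in absolute value.*

(c) *If $\|Z\|^2\le3$, then $|Z^\top\nabla F(Z)|\le B$.*

(d) *If $\|Z\|^2\le3$ and $\|\mathbf c\|\le1$, then $\|W\|^2<\rho$.*

*Proof* Express $a_l,b_l,h_l$ through $q_1,\dots,q_j$ and the residuals. Then (5.7) becomes a polynomial in these quantities that depends only on $j$. Its weight is $2j$, so its degree is at most $j$. Both factors of every summand in (5.7) vanish with the residuals, so every monomial has degree at least two in the residuals. The fields $\mathsf E$ and $\mathsf C$ multiply each monomial by a number between $0$ and $2J$. If $\|W\|^2\le2\rho$, then $|q_l|\le2\rho$ and $|c_i|\le4\rho$. This proves (a).

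Statements (b) and (c) follow term by term from $|q(Z)|\le\|Z\|^2$. Under the hypothesis of (d), we have $|a_l|\le4$, and induction gives $|b_l|,|h_l|\le5^J$. There are at most $3JK$ new variables, so (d) follows. □

With $\varepsilon=1/(2B)$ and one further variable $\sigma$, define

$$P(W,\sigma)=\varepsilon\tilde F(W)+\|\mathbf c(W)\|^2+\big(\|W\|^2+\sigma^2-\rho\big)^2.\tag{5.9}$$

**Theorem 5.1** *The polynomial $P$ has degree four, and its quartic part is at least $\frac12\|(W,\sigma)\|^4$. Its local minimizers are exactly the points*

$$\Big(W(Z),\ \pm\sqrt{\rho-\|W(Z)\|^2}\Big)$$

*where $Z$ is a local minimizer of $F$. At these points $P=\varepsilon F(Z)$.*

*Proof* The quartic part of $\|\mathbf c\|^2$ is a sum of squares, so the first assertion follows from Lemma 5.1(b).

For fixed $W$, the local minimizers of $P$ in $\sigma$ are given by $\sigma^2=(\rho-\|W\|^2)_+$. They are global minimizers in $\sigma$, and they depend continuously on $W$. So $(W,\sigma)$ is a local minimizer of $P$ if and only if this equation holds and $W$ is a local minimizer of the continuously differentiable function

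$$H(W)=\varepsilon\tilde F(W)+\|\mathbf c(W)\|^2+(\|W\|^2-\rho)_+^2.$$

We first show that $H$ has no stationary point with $\|W\|^2\ge\rho$. If $\|W\|^2\ge2\rho$, then (5.8) and Lemma 5.1(b) give

$$\mathsf EH\ge-\tfrac12\|W\|^4+4(\|W\|^2-\rho)\|W\|^2>0.$$

If $\rho\le\|W\|^2\le2\rho$, then (5.8) and Lemma 5.1(a) give

$$\mathsf EH\ge\varepsilon Z^\top\nabla F(Z)+3\|\mathbf c\|^2.$$

For $\|Z\|^2\ge3$ the right-hand side is positive by (4.6). For $\|Z\|^2<3$, Lemma 5.1(d) gives $\|\mathbf c\|>1$, and the right-hand side is positive by Lemma 5.1(c).

Now let $\|W\|^2<\rho$. Since $\mathsf CF=0$, Lemma 5.1(a) yields

$$\mathsf CH\ge\tfrac32\|\mathbf c\|^2,\qquad H\ge\varepsilon F(Z)+\tfrac12\|\mathbf c\|^2,$$

and $H=\varepsilon F(Z)$ when $\mathbf c=\mathbf o$. By the first inequality, every stationary point has the form $W(Z)$. By the second, such a point is a local minimizer of $H$ exactly when $Z$ is a local minimizer of $F$.

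Finally, every local minimizer $Z$ of $F$ satisfies $\|Z\|^2<3$ by (4.6). So $\|W(Z)\|^2<\rho$ by Lemma 5.1(d), and none is lost. □

### 5.2 Return to the StBQP

**Theorem 5.2** *Let $P$ be a quartic on $\mathbb R^M$ whose quartic part is at least $\frac12\|\mathbf u\|^4$. With polynomially many arithmetic operations one can construct a bi-quadratic form $\tilde p$ and a linear map $V$ that sends $\Delta_{M+1}$ bijectively onto a simplex, with the following properties. The local minimizers of $\tilde p$ on $\Delta_{M+1}\times\Delta_{M+1}$ are exactly the points $(\mathbf x,\mathbf x)$ for which $V\mathbf x$ is a local minimizer of $P$ on $\mathbb R^M$. Every local minimizer of $P$ occurs, and $\tilde p(\mathbf x,\mathbf x)=P(V\mathbf x)$ on $\Delta_{M+1}$.*

*Proof* Let $\Gamma'$ be the sum of the absolute values of the lower-order coefficients of $P$, and put $R=1+2\Gamma'$. For $\|\mathbf u\|\ge R$,

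$$\mathbf u^\top\nabla P(\mathbf u)\ge2\|\mathbf u\|^4-3\Gamma'\|\mathbf u\|^3>0.$$

The simplex $\Sigma=\{\mathbf u\ge-R\mathbf e:\ \mathbf e^\top\mathbf u\le MR\}$ contains the ball of radius $R$ about $\mathbf o$. At each of its boundary points, $-\mathbf u$ is a feasible descent direction. Hence $P$ has the same local minimizers on $\Sigma$ as on $\mathbb R^M$.

Let the columns of $V$ be the vertices of $\Sigma$. Homogenizing with $\mathbf e^\top\mathbf x$, write $P(V\mathbf x)=\mathcal T(\mathbf x,\mathbf x,\mathbf x,\mathbf x)$ on $\Delta_{M+1}$, where $\mathcal T$ is a fully symmetric tensor. Let $\kappa$ be one plus the sum of the absolute values of its entries, so that $\kappa>\|\mathcal T\|_F$. Put

$$\tilde p(\mathbf x,\mathbf y)=\mathcal T(\mathbf x,\mathbf x,\mathbf y,\mathbf y)+\kappa\|(\mathbf e^\top\mathbf y)\mathbf x-(\mathbf e^\top\mathbf x)\mathbf y\|^2.$$

This is a bi-quadratic form. Write a feasible point as $(\mathbf m+\boldsymbol\delta,\mathbf m-\boldsymbol\delta)$, so that $\mathbf m\in\Delta_{M+1}$ and $\|\mathbf m\|,\|\boldsymbol\delta\|\le1$. For $0\le s\le1$,

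$$\tilde p(\mathbf m+s\boldsymbol\delta,\mathbf m-s\boldsymbol\delta)=P(V\mathbf m)+s^2\big(4\kappa\|\boldsymbol\delta\|^2-2\mathcal T(\mathbf m,\mathbf m,\boldsymbol\delta,\boldsymbol\delta)\big)+s^4\mathcal T(\boldsymbol\delta,\boldsymbol\delta,\boldsymbol\delta,\boldsymbol\delta).$$

The derivative at $s=1$ is at least $8(\kappa-\|\mathcal T\|_F)\|\boldsymbol\delta\|^2$, and decreasing $s$ preserves feasibility. So every local minimizer has $\boldsymbol\delta=\mathbf o$.

The same formula shows that $\tilde p\ge P(V\mathbf m)$, with equality for $\boldsymbol\delta=\mathbf o$. Thus $(\mathbf m,\mathbf m)$ is a local minimizer if and only if $V\mathbf m$ is a local minimizer of $P$ on $\Sigma$. □

**Theorem 5.3** (Reformulation without spurious solutions). *Fix $d$. From any problem (1.3) one can construct*

(i) *a coercive quartic polynomial, to be minimized without constraints, and*

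(ii) *an StBQP,*

*such that every local minimizer of either problem is a global minimizer of that problem.*

*In each case a linear map sends a local minimizer to a triple $(\boldsymbol\zeta_1,\boldsymbol\zeta_2,\boldsymbol\zeta_3)$. If $\boldsymbol\zeta_i$ has the largest norm in this triple, then $T(\boldsymbol\zeta_i)$ is a global solution of (1.3). Every global solution of (1.3) arises in this way.*

*The construction uses a number of arithmetic operations and comparisons polynomial in $N$, and it takes polynomial time for rational data. For the StBQP (1.1), both new problems can be taken to have $O(n^2m^2)$ variables.*

*Proof* Take $\varphi$ from Lemma 3.1 or 3.2, and form $\Phi$. Apply Theorem 5.1 to $F=\Phi$, and then apply Theorem 5.2. By Theorem 4.1, all local minimizers of each resulting problem have the same value. Each problem attains its minimum, so all these local minimizers are global. The recovery of the solutions of (1.3) follows from Theorem 4.1(c).

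Since $J$ depends only on $d$, all constants have polynomial encoding length when the data are rational. For (1.1) we have $J=15$ and $K\le3n^2m^2+10$. □

## 6 The standard quadratic case

Theorem 5.3 turns an StQP into an StBQP. To stay within the quadratic class we need a different idea, because the Hessian of a quadratic cannot depend on the current candidate.

Ahmadi and Zhang [1] used a Motzkin–Straus form [15] to make a local minimizer answer one NP question. We chain such tests so that each depends on the earlier answers. The main point is that a later test must not block an earlier one.

We use two known facts.

- By Vavasis [17], a quadratic function with rational data on a nonempty rational polytope has a global minimizer of polynomial encoding length. Such a minimizer can therefore be computed in $\mathrm{FP}^{\mathrm{NP}}$ by binary search.
- By Krentel [14], every function in $\mathrm{FP}^{\mathrm{NP}}$ can be computed in polynomial time with one call to the following problem: find the lexicographically largest satisfying assignment of a formula in conjunctive normal form.

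We may assume that this formula is satisfiable, by introducing a new first variable and adding its negation to every clause.

**Theorem 6.1** *Given a satisfiable formula in conjunctive normal form, one can construct in polynomial time a rational StQP whose local solutions are all global. From any of them, the lexicographically largest satisfying assignment can be read off in polynomial time.*

*Consequently, given a rational StQP, or any rational quadratic program over a nonempty polytope, one can construct in polynomial time an StQP without spurious local solutions such that each of its local solutions yields, in polynomial time, a global solution of the given problem.*

*Proof* The second assertion follows from the first and the two facts above. Let the formula have variables $\xi_1,\dots,\xi_L$ and at least one clause, and let $\mathbf b^*$ be its lexicographically largest satisfying assignment.

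*The test form.* Build a graph as follows. Each variable contributes an edge between two vertices $\xi_i$ and $\neg\xi_i$. Each clause contributes a clique with one vertex for each of its literals. Each clause vertex is joined to the variable vertex of the opposite literal.

Let $g\ge2$ be the number of variables plus the number of clauses. Every independent set has at most $g$ vertices. Those with exactly $g$ vertices describe the satisfying assignments, together with one true literal in each clause. With $A$ the adjacency matrix, put

$$\mu=\frac1{g-1/2}\le\frac23,\qquad\eta=\mu-\frac1g=\frac1{g(2g-1)}\le\frac16,$$

$$q(\mathbf z)=\mathbf z^\top(I+2A)\mathbf z-\mu(\mathbf e^\top\mathbf z)^2.$$

As in Bomze's regularization [4], a local minimizer of $q$ on any face of the simplex is uniform on an independent set $S$. Indeed, $q$ has negative curvature along $\mathbf e_u-\mathbf e_v$ for every edge $uv$, and it is strictly convex on the face of an independent set. The value at such a point is $1/|S|-\mu$. This equals $-\eta$ if $|S|=g$, and it is positive otherwise. In particular,

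$$q(\mathbf z)\ge-\eta(\mathbf e^\top\mathbf z)^2\quad\text{for all }\mathbf z\ge\mathbf o.$$

*The objective.* For $j=1,\dots,L+1$ take a nonnegative vector $\mathbf z^j$ indexed by the vertices, and two nonnegative scalars $r_j,s_j$. For $j\le L$, fix the coordinate $z^j_{\neg\xi_j}$ at zero. Put

$$\alpha_j=\mathbf e^\top\mathbf z^j,\qquad\theta_j=\alpha_j-1,\qquad\beta=6/\eta,\qquad\varepsilon=\eta^2/18,$$

$$E_j=q(\mathbf z^j)+(r_j-s_j-\theta_j)^2+2r_js_j+r_j^2+\beta\sum_{i<j}r_iz^j_{\neg\xi_i}.$$

We first study the quadratic function $E=\sum_{j=1}^{L+1}\varepsilon^jE_j$ on the nonnegative orthant. Fix a local minimizer.

*First-order conditions.* Let

$$f_j=\beta\sum_{l>j}\varepsilon^{l-j}z^l_{\neg\xi_j}\ge0\quad(j\le L),\qquad f_{L+1}=0.$$

Optimality in $s_j$ and $r_j$ gives

$$s_j=(-\theta_j)_+,\qquad r_j=\tfrac14(2\theta_j-f_j)_+.\tag{6.10}$$

Put $\tau_j=(\theta_j)_+-r_j$. Then $\tau_j\ge\frac12(\theta_j)_+$. The derivative of $(r_j-s_j-\theta_j)^2$ with respect to any entry of $\mathbf z^j$ is $2\tau_j$. Complementarity in $\mathbf z^j$ therefore yields

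$$2q(\mathbf z^j)+2\alpha_j\tau_j+\beta\sum_{i<j}r_iz^j_{\neg\xi_i}=0.\tag{6.11}$$

If $\alpha_j>0$, it follows that $\frac12(\alpha_j-1)\le\tau_j\le\eta\alpha_j$. So for every $j$,

$$\alpha_j\le\tfrac32,\qquad f_j\le3\beta\varepsilon=\eta.\tag{6.12}$$

*The tests give the correct answers.* Put $b^*_{L+1}=1$. Let $U_j$ be obtained from the vertex set by deleting all $\neg\xi_i$ with $i<j$ and $b_i^*=1$, and also $\neg\xi_j$ if $j\le L$. By the lexicographic maximality of $\mathbf b^*$, the set $U_j$ contains an independent set of size $g$ if and only if $b_j^*=1$. Every such set in $U_{L+1}$ describes $\mathbf b^*$.

We prove the following by induction on $j$.

- If $b^*_j=0$, then $\mathbf z^j=\mathbf o$ and $r_j=0$.
- If $b^*_j=1$, then $\mathbf z^j$ is nonzero and uniform on an independent set of size $g$ in $U_j$, and $r_j\ge\eta/2$.

Let $i<j$ and $b_i^*=1$. By the induction hypothesis and (6.12),

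$$\frac{\partial E_j}{\partial z^j_{\neg\xi_i}}\ge-2\mu\alpha_j+\beta r_i\ge-2+3>0.$$

Hence $\mathbf z^j$ is supported in $U_j$. If instead $b^*_i=0$, then $r_i=0$. So, with the earlier variables held fixed, the last sum in $E_j$ vanishes for every vector supported in $U_j$.

Suppose that $\mathbf z^j=\mathbf o$. Then $r_j=0$ and $s_j=1$ by (6.10). If $U_j$ contained an independent set of size $g$, we could spread a small mass $t$ uniformly over it and replace $s_j$ by $1-t$. This leaves $r_j$, and hence all later tests, unchanged. It lowers $E$ by $\varepsilon^j\eta t^2$, which is impossible. Thus $b_j^*=0$.

Suppose that $\mathbf z^j\ne\mathbf o$. Holding $\alpha_j,r_j,s_j$ fixed, we see that $\mathbf z^j/\alpha_j$ is a local minimizer of $q$ on the face given by $U_j$. So it is uniform on an independent set $S$. By (6.11),

$$\tau_j=(\mu-1/|S|)\,\alpha_j.$$

Since $\tau_j\ge0$, we obtain $|S|=g$. Thus $b^*_j=1$ and $\tau_j=\eta\alpha_j>0$, which also gives $\alpha_j>1$. By (6.10), $\tau_j\le r_j+f_j/2$. Hence $r_j\ge\eta-\eta/2$, and the induction is complete.

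*All local minimizers have the same value.* All products $r_iz^j_{\neg\xi_i}$ with $i<j$ vanish. If $b_j^*=0$, then $E_j=0$. If $b_j^*=1$, then $f_j=0$, $s_j=0$ and

$$r_j=\theta_j/2=\eta(1+\theta_j).$$

These equations determine $E_j$ in terms of $\eta$ alone. Finally, the support of $\mathbf z^{L+1}$ displays $\mathbf b^*$.

*Passage to the simplex.* Collect all variables in a vector $\mathbf w\ge\mathbf o$. The homogeneous quadratic part of $E_j$ is at least

$$\tfrac56\alpha_j^2-2\alpha_jr_j+2r_j^2+s_j^2\ \ge\ \tfrac14(\alpha_j^2+r_j^2+s_j^2).$$

The linear part of $E$ is at least $-2\,\mathbf e^\top\mathbf w$. Hence

$$\mathbf w^\top\nabla E(\mathbf w)\ge\frac{\varepsilon^{L+1}}{6(L+1)}(\mathbf e^\top\mathbf w)^2-2\,\mathbf e^\top\mathbf w,$$

which is positive for $\mathbf e^\top\mathbf w\ge R:=13(L+1)\varepsilon^{-(L+1)}$. So $E$ has the same local minimizers on $\{\mathbf w\ge\mathbf o:\mathbf e^\top\mathbf w\le R\}$ as on the orthant.

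Add a slack variable, divide the variables by $R$, and homogenize. The result is an StQP of polynomial encoding length. It attains its minimum, and its local solutions share one value, so they are all global. □

## 7 Algorithmic aspects

**Corollary 7.1** *Finding a local solution of a rational StQP is complete for $\mathrm{FP}^{\mathrm{NP}}$. That is, it can be done in polynomial time with an NP oracle, and every function in $\mathrm{FP}^{\mathrm{NP}}$ reduces to one instance of it, whichever local solution is returned. The same holds for rational quadratic programs over nonempty polytopes.*

*Proof* A global solution is a local solution, which gives the upper bound. The lower bound follows from Theorem 6.1 and [14]. □

Solutions of a rational StBQP may be irrational, so we state the corresponding result for approximations.

**Corollary 7.2** *Given a rational StBQP and an integer $b\ge1$ in unary, consider the task of finding a point within distance $2^{-b}$ of a local solution. This task is polynomial-time equivalent to finding a point within distance $2^{-b}$ of a global solution.*

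*Proof* One direction is trivial. For the other, use Theorem 5.3(ii) with the form of Lemma 3.1. The linear map that produces $Z$ has entries of polynomial encoding length. So polynomially many bits of accuracy give a triple $Z'$ within any prescribed distance $\delta=2^{-O(b)}\le\frac18$ of a minimizer $Z$ of $\Phi$.

Since $\Lambda(Z)\ge\frac13$ and $D=8$, the largest copy in $Z$ has norm above $\frac12$. The largest copy in $Z'$ and the corresponding copy in $Z$ therefore both have norm at least $\frac14$. On such vectors, $T$ is Lipschitz continuous with an absolute constant. □

The second-order condition of [6, (3.6)] asks that the Hessian at a KKT point be positive semidefinite along the smallest face containing the point. Call such a point a *second-order KKT point*. The next result shows that Theorem 6.1 is unlikely to extend to these points.

**Proposition 7.1** *Suppose that every rational StQP can be converted in polynomial time into a rational StQP, each of whose rational second-order KKT points yields a global solution of the given problem in polynomial time. Then $\mathrm{NP}=\mathrm{coNP}$.*

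*Proof* By [17], the new problem has a global solution of polynomial encoding length. It is a second-order KKT point, and this property can be checked in polynomial time. Such a point certifies the optimal value of the given StQP. By [15], upper bounds on the stability number of a graph would then have polynomial certificates. □

*Remark 7.1* The degree in Theorem 5.3(i) cannot be lowered unless $\mathrm P=\mathrm{NP}$. A polynomial of degree below four that is bounded below is a convex quadratic, and it can be minimized by solving a linear system.

*Remark 7.2* The difficulty of (1.3) survives in degenerate saddle points. Let $\boldsymbol\theta$ be a spurious local minimizer of $\varphi$ on the sphere, with value $a<0$. The point $((-a)^{1/D}\boldsymbol\theta,\mathbf o,\mathbf o)$ is not a local minimizer of $\Phi$, but descent from it first appears at order $D$. Finding the descent direction amounts to finding a better point on the sphere. Thus the absence of spurious local minimizers alone, even for a coercive quartic, gives no guarantee of tractability.

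*Remark 7.3* We have not treated general nonlinear constraints. Whether Theorem 5.3 extends, with exact recovery, to compact semialgebraic sets without a constraint qualification is left open.
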